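# Blind identification of generic convolutive mixtures of N²−1 sources with N sensors: a broadband Khatri–Rao subspace approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider blind identification of convolutive mixtures from exact second-order statistics, with no parametric model for the source spectra. The spectra need only satisfy a diversity condition, which holds generically even for a single stationary frame. For generic real or complex FIR channels of a common positive order, we prove that $N\ge2$ sensors identify $K$ sources, among mixtures of at most that order, if and only if $K\le N^2-1$. The result extends to unequal orders whose ratio is at most about $(N+1)/2$. We also give an algebraic algorithm that reaches $N^2-1$ sources with polynomially many arithmetic operations and eigendecompositions, and with no alignment of frequency bins. It is proved to succeed for generic channels of a common order (at least 7 in the real case) or of nearly equal orders. In particular, two sensors can identify the channels of three stationary Gaussian sources.

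*Keywords:* Khatri–Rao subspace; quasi-stationary signals; convolutive mixtures; underdetermined blind identification

## 1. Introduction

This paper is concerned with blind identification (BID) of convolutive mixtures of quasi-stationary sources, such as speakers recorded in a reverberant room. We are given $N\times N$ local spectral matrices

$$\mathbf R_m(\omega)=\mathbf A(e^{-\mathrm j\omega})\,\mathbf D_m(\omega)\,\mathbf A(e^{-\mathrm j\omega})^H,\qquad m=1,\dots,M. \tag{1}$$

Here $\mathbf A(z)$ is an unknown $N\times K$ matrix of finite impulse response (FIR) filters, and the diagonal matrices $\mathbf D_m(\omega)$ hold the unknown source spectra. We ask how large $K$ can be if $\mathbf A(z)$ is to be recovered, and whether that limit can be reached efficiently.

Two lines of work address this problem. The first treats $\mathbf A(z)$ as a polynomial matrix. It includes the subspace methods of [3,4], the identifiability theorem of Hua and Tugnait for colored stationary sources [5], and that of Rahbar, Reilly and Manton for quasi-stationary sources [6]. These results require $K\le N$.

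The second line solves an instantaneous problem in each frequency bin and then aligns the answers [7,8]. It allows $K>N$ when there are enough frames. The Khatri–Rao (KR) subspace criterion of Lee, Ma, Fu, Chan and Chi [1] identifies every instantaneous mixture of full Kruskal rank with $K\le2N-2$, using at least $K$ frames. For generic complex mixtures, uniqueness holds up to $K=(N-1)^2$ [9]. The algebraic algorithm SOBIUM [10] needs $2K(K-1)\le N^2(N-1)^2$; see [11] for generic guarantees and higher-degree versions.

Other approaches to $K>N$ assume more about the sources, such as time-frequency sparsity [12], low-rank spectrograms [13], or whiteness and non-Gaussianity [14]. To our knowledge, the limit for (1) itself has not been determined.

We apply the criterion of [1] to all frequencies at once and obtain three results.

1. Generic channels with $K\le N^2-1$ are identifiable, if the spectra are diverse and the orders are equal or comparable (Theorem 1). One frame can suffice.
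2. Generic identifiability fails for $K\ge N^2$, whatever method is applied to (1) (Theorem 2).
3. For equal or nearly equal orders, with the restrictions in Theorem 3, linear algebra recovers generic channels for all $K\le N^2-1$.

The coupling across frequencies is essential. When $K=N^2-1$, the KR subspace of one bin is a hyperplane. The criterion of [1] then reduces to one equation $\mathbf a^H\mathbf Q\mathbf a=0$, which has a continuum of non-proportional solutions. Table 1 compares the bounds.

**Table 1.** Largest number of sources.

| $N$ | 2 | 3 | 4 | 6 | 8 | Frames |
|---|---|---|---|---|---|---|
| Stationary FIR theory [5], at most | 2 | 3 | 4 | 6 | 8 | 1 |
| Theorem 1 of [1], per bin | 2 | 4 | 6 | 10 | 14 | $\ge K$ |
| SOBIUM bound [10], per bin | 2 | 4 | 9 | 21 | 40 | $\ge K$ |
| This paper, generic channels and spectra | 3 | 8 | 15 | 35 | 63 | 1 |

Three ingredients are borrowed. The virtual array with $N^2$ outputs comes from [1,2]. Recovering a minimal polynomial basis [15] from its annihilator is the subspace method of [3,4]. Rank-one detection by a bilinear map comes from [16,10]. The main work here is to show that the structured virtual channel meets the resulting conditions up to the last possible source.

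Section 2 sets up the model, Section 3 treats identifiability, and Section 4 develops the algorithm. Section 5 gives an example and Section 6 concludes. The genericity proofs are in the appendices.

*Notation:* The signals take values in $\mathbb F=\mathbb R$ or $\mathbb C$, and $z=e^{-\mathrm j\omega}$. We set $(\kappa,\chi)=(1,\sin\omega)$ if $\mathbb F=\mathbb R$, and $(\kappa,\chi)=(2,1)$ if $\mathbb F=\mathbb C$.

The real vector space $\mathcal P_n$ consists of the real-valued trigonometric polynomials $\sum_{|\tau|\le n}p_\tau z^\tau$ with $p_\tau\in\mathbb F$. It has dimension $\kappa n+1$, and we put $\mathcal P_n=\{0\}$ for $n<0$. Likewise, $\mathcal T_n$ consists of the Hermitian-valued trigonometric polynomials of degree at most $n$ with coefficients in $\mathbb F^{N\times N}$. We also regard these functions as Laurent polynomials in $z$.

The vector of $2\times2$ minors of $[\mathbf a,\mathbf b]$ is $\mathbf a\wedge\mathbf b$. The unit vectors are $\mathbf e_\alpha$, and $\mathbf E_{\alpha\beta}=\mathbf e_\alpha\mathbf e_\beta^T$.

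## 2. Background

### 2.1. Physical signal model

Throughout, $N\ge2$, and the received signal is

$$\mathbf x(t)=\sum_{k=1}^K\sum_{\tau=0}^{L_k}\mathbf a_{k,\tau}\,s_k(t-\tau),\qquad \mathbf a_{k,\tau}\in\mathbb F^N. \tag{2}$$

The channel of source $k$ is $\mathbf a_k(z)=\sum_\tau\mathbf a_{k,\tau}z^\tau$. We assume the following.

**(A1)** The sources are zero-mean and mutually uncorrelated. Within frame $m\in\{1,\dots,M\}$, source $k$ is wide-sense stationary with a continuous spectral density $d_{m,k}(\omega)$.

**(A2)** The channel $\mathbf a_k$ has order $L_k$, where $1\le L_k\le\ell$ for a known bound $\ell$. Its entries have no common zero.

The last requirement is a normalization, since a common factor can be absorbed into the source. Neither $K$ nor the $L_k$ need be known. We write

$$L=\min_kL_k,\qquad \Delta=\max_kL_k-L.$$

For fixed $N$, $K$ and orders, a property holds for *generic* channels if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of the coefficients.

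### 2.2. Local spectra and the broadband KR subspace

Within frame $m$, the correlation matrices of $\mathbf x(t)$ are the Fourier coefficients of

$$\mathbf R_m(\omega)=\sum_{k=1}^Kd_{m,k}(\omega)\,\mathbf G_k(\omega),\qquad \mathbf G_k=\mathbf a_k\mathbf a_k^H\in\mathcal T_{L_k}. \tag{3}$$

This is exact whenever the source samples involved lie in the frame. We take the $\mathbf R_m$ as given.

Let $\mathcal S_n$ be the space of all $\mathbf X\in\mathcal T_n$ such that

$$\mathbf X(\omega)\in\operatorname{span}\{\mathbf G_1(\omega),\dots,\mathbf G_K(\omega)\}\quad\text{for all but finitely many }\omega.$$

Equivalently, $\mathbf X=\sum_kr_k\mathbf G_k$ with rational functions $r_k(z)$. We call $\mathcal S_n$ the *broadband KR subspace* of degree $n$. To obtain it from the data, put

$$D=(N^2-1)\ell+1,\qquad B=D+\ell,$$

and assume spectral diversity:

**(A3)** If $p_1,\dots,p_K\in\mathcal P_B$ and $\sum_kp_kd_{m,k}=0$ for every $m$, then all $p_k=0$.

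A *test* of a function is one of its Fourier coefficients, or its value at one frequency. A finite family of tests is *sufficient* if (A3) remains true when only these tests of the functions $\sum_kp_kd_{m,k}$ are required to vanish. Under (A3) such a family exists, since $\mathcal P_B$ is finite-dimensional.

**Fact 1.** *(a) Assumption (A3) holds if the $M\times K$ matrix $[d_{m,k}(\omega)]$ has full column rank at one frequency. The values at any $2B+1$ such frequencies are sufficient.*

*(b) Let $M=1$ and $J=(K+1)(2B+1)$. If the source correlations at lags $0,\dots,J+B$ are generic, then (A3) holds, and the Fourier coefficients of index $|\tau|\le J$ are sufficient.*

*Proof.* In (a), full rank persists on an interval, and a member of $\mathcal P_B$ with $2B+1$ zeros vanishes.

The claim in (b) is a rank condition on a matrix that is linear in the stated correlations, so one example proves it. Take $d_{1,k}=2+\cos(k(2B+1)\omega)$. The Fourier coefficients of $\sum_lp_ld_{1,l}$ with index within $B$ of $k(2B+1)$ are those of $p_k/2$. □

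Part (a) imposes assumption (A5) of [1] at only one frequency. Part (b) shows that variation over frequency can replace variation over time.

**Lemma 1.** *Consider any $K\le N^2-1$ channels of order at most $\ell$, and let*

$$\mathcal Q=\{\mathbf Q\in\mathcal T_D:\operatorname{tr}(\mathbf Q\mathbf G_k)=0\text{ for all }k\}.$$

*(a) For every $n$, $\mathcal S_n=\{\mathbf X\in\mathcal T_n:\operatorname{tr}(\mathbf Q\mathbf X)=0\text{ for all }\mathbf Q\in\mathcal Q\}$.*

*(b) Under (3) and (A3), $\mathcal Q=\{\mathbf Q\in\mathcal T_D:\operatorname{tr}(\mathbf Q\mathbf R_m)=0\text{ for all }m\}$. It is enough to impose these identities through a sufficient family of tests.*

*Proof.* In (a), the inclusion of $\mathcal S_n$ in the right-hand side is clear. Suppose $\mathbf X\in\mathcal T_n\setminus\mathcal S_n$. Take a maximal subset of the columns $\operatorname{vec}(\mathbf G_k)$ that is independent over the rational functions, and append $\operatorname{vec}(\mathbf X)$. The resulting matrix has a nonzero maximal minor.

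Expanding this minor along its last column gives a trigonometric polynomial matrix $\mathbf Q_0$ with

$$\operatorname{tr}(\mathbf Q_0\mathbf G_k)=0\ \text{ for all }k,\qquad \operatorname{tr}(\mathbf Q_0\mathbf X)\ne0.$$

It has degree at most $K\ell$ and coefficients over $\mathbb F$. Both $\mathbf Q_0+\mathbf Q_0^H$ and $\mathrm j\chi(\mathbf Q_0-\mathbf Q_0^H)$ therefore belong to $\mathcal Q$. Their traces against $\mathbf X$ are $2\operatorname{Re}\operatorname{tr}(\mathbf Q_0\mathbf X)$ and $-2\chi\operatorname{Im}\operatorname{tr}(\mathbf Q_0\mathbf X)$, and these cannot both vanish identically.

For (b), apply (A3) to $p_k=\operatorname{tr}(\mathbf Q\mathbf G_k)\in\mathcal P_B$. □

For one frame with generic spectra, Fact 1 and Lemma 1 show that output correlations up to lag $O(N^4\ell)$ determine every $\mathcal S_n$.

### 2.3. Preprocessing

Suppose that stationary noise, uncorrelated with the sources, is added to (2). Its spatial and temporal color may be arbitrary. As in [2], it is removed by passing to differences $\mathbf R_m-\mathbf R_1$.

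The proofs of Theorems 1 and 3 do not use the sign of the spectra. Their conclusions about the channels thus remain valid if (A3) holds for the differences $d_{m,k}-d_{1,k}$. Generically, two frames suffice.

## 3. KR subspace criterion and identifiability

The broadband counterpart of the per-source criterion of [1] is the following.

**Criterion 1:**

$$\begin{aligned}&\text{find}&&\text{a nonzero }\mathbf a\in\mathbb F[z]^N\text{ of order at most }\ell\\&\text{such that}&&\mathbf a\mathbf a^H\in\mathcal S_\ell.\end{aligned}$$

Its analysis starts from a condition on the virtual channel.

**(C1)** The $\mathbf G_k$ are independent over the rational functions, and for every $n$,

$$\mathcal S_n=\bigoplus_{k=1}^K\mathcal P_{n-L_k}\,\mathbf G_k. \tag{4}$$

When all orders equal $n$, (4) says that the weights of the $\mathbf G_k$ do not depend on frequency. This is what removes the need to align bins.

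**Lemma 2.** *If $K\le N^2-1$ and all $L_k\ge1$, then generic channels satisfy (C1).*

The proof is in Appendix A.

**Theorem 1.** *Assume (A1)–(A3) and $K\le N^2-1$. Suppose that either $L_1=\dots=L_K=\ell$, or*

$$\big(K-(N-1)^2\big)\,\ell\le K(L-1). \tag{5}$$

*Then the following hold for generic channels.*

*(a) The solutions of Criterion 1 are exactly the products $s(z)\mathbf a_k(z)$, where $s$ is a nonzero scalar polynomial of degree at most $\ell-L_k$.*

*(b) Suppose that a second mixture satisfying (A1) produces the same $\mathbf R_1,\dots,\mathbf R_M$. Suppose that it has at most $K$ sources, and that each of its channels has order at most $\ell$ and no common zero. Then its channels and spectra are the true ones, up to permutation and constant scaling.*

For $K=N^2-1$, condition (5) reads $\ell\le(N+1)(L-1)/2$. Thus the orders may differ, or be overestimated, by a factor proportional to $N$.

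*Proof.* Part (a) is proved in Appendix B. For (b), mark the objects of the second mixture with primes. Every member of $\mathcal Q'$ annihilates the $\mathbf R_m$, so $\mathcal Q'\subseteq\mathcal Q$ by Lemma 1(b). Lemma 1(a) then gives $\mathcal S_\ell\subseteq\mathcal S'_\ell$.

Hence the $K$ independent matrices $\mathbf G_k$ lie in the rational span of at most $K$ matrices $\mathbf G'_k$. The two spans must coincide, and there are exactly $K$ independent $\mathbf G'_k$.

Each $\mathbf a'_k$ therefore solves Criterion 1. Having no common zero, it is a constant multiple of a true channel. Independence makes this correspondence a permutation. It also makes the rescaled spectra agree at all but finitely many frequencies, and hence everywhere. □

The next theorem shows that the bound on $K$ cannot be improved.

**Theorem 2.** *Let $K\ge N^2$, and fix orders $L_k\ge1$. There is a nonempty open set of channels with the following property. For any $M$ and any strictly positive continuous spectra, all sufficiently close channels of the same orders reproduce $\mathbf R_1,\dots,\mathbf R_M$ with suitable strictly positive continuous spectra. If $K>N^2$, generic channels have this property.*

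*Proof.* Expand each $\mathbf G_k$ in the $N^2$ matrices

$$\mathbf E_{\alpha\alpha},\qquad \mathbf E_{\alpha\beta}+\mathbf E_{\beta\alpha},\qquad \mathrm j\chi(\mathbf E_{\alpha\beta}-\mathbf E_{\beta\alpha})\qquad(\alpha<\beta).$$

The coordinates belong to $\mathcal P_{L_k}$; for $\mathbb F=\mathbb R$ this holds because every sine polynomial is divisible by $\sin\omega$. Collect them in a real $N^2\times K$ matrix $\boldsymbol\Gamma(\omega)$. By compactness, the channels for which $\boldsymbol\Gamma(\omega)$ has rank $N^2$ at every $\omega$ form an open set.

This set is nonempty. Choose $N^2$ of the channels to be $\mathbf e_\alpha$, $\mathbf e_\alpha+\mathbf e_\beta$ and $\mathbf e_\alpha+\theta\mathbf e_\beta$, with $\theta=\mathrm j$ for $\mathbb F=\mathbb C$ and $\theta=z$ for $\mathbb F=\mathbb R$. The corresponding columns of $\boldsymbol\Gamma$ form a triangular matrix with diagonal entries $\pm1$. A small perturbation gives the prescribed orders. For $K>N^2$, the set contains generic channels by Lemma 3 in Appendix A.

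Take channels in this set, and let $\boldsymbol\Gamma'$ correspond to nearby channels. With $\mathbf d_m=[d_{m,1},\dots,d_{m,K}]^T$ and $\dagger$ denoting the pseudo-inverse, define

$$\mathbf d'_m=\mathbf d_m+(\boldsymbol\Gamma')^\dagger(\boldsymbol\Gamma-\boldsymbol\Gamma')\mathbf d_m.$$

Then $\boldsymbol\Gamma'\mathbf d'_m=\boldsymbol\Gamma\mathbf d_m$, so the data agree. The function $\mathbf d'_m$ is continuous, and it is even if $\mathbb F=\mathbb R$. It tends uniformly to $\mathbf d_m$ as the perturbation tends to zero, and so it is positive. □

If the original spectra satisfy (A3), so do the new ones for small perturbations, because (A3) is a rank condition on finitely many tests. For stationary Gaussian sources (circular if complex), the two mixtures have the same output distribution. Higher-order statistics are then of no help either.

## 4. Complete blind identification by linear algebra

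### 4.1. Rank-one detection across frequencies

Following [16,10], define a symmetric bilinear map by

$$\Phi(\mathbf X,\mathbf Y)_{\alpha\alpha',\beta\beta'}=X_{\alpha\beta}Y_{\alpha'\beta'}+Y_{\alpha\beta}X_{\alpha'\beta'}-X_{\alpha\beta'}Y_{\alpha'\beta}-Y_{\alpha\beta'}X_{\alpha'\beta},$$

for $\alpha<\alpha'$ and $\beta<\beta'$. Then $\Phi(\mathbf X,\mathbf X)=0$ exactly when $\operatorname{rank}\mathbf X\le1$, and

$$\Phi(\mathbf u\mathbf v^T,\mathbf u'\mathbf v'^T)=(\mathbf u\wedge\mathbf u')\otimes(\mathbf v\wedge\mathbf v'). \tag{6}$$

We apply $\Phi$ at every frequency and use the following condition.

**(C2)** If $c_{kl}\in\mathcal P_{2\Delta}$ and $\sum_{k<l}c_{kl}\,\Phi(\mathbf G_k,\mathbf G_l)=0$, then all $c_{kl}=0$.

SOBIUM needs the $\Phi(\mathbf G_k,\mathbf G_l)$ to be independent within one bin. For equal orders, (C2) asks only that they be independent as functions of frequency.

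### 4.2. The algorithm

**Algorithm 1.** Broadband KR subspace identification.

*Input:* the order bound $\ell$, the $\mathbf R_m$, and a sufficient family of tests.

1. Compute $\mathcal Q$, and then $\mathcal S_0,\dots,\mathcal S_\ell$, by Lemma 1. Perform steps 2–5 for $n=1,\dots,\ell$.
2. Choose a basis $\mathbf X_1,\dots,\mathbf X_r$ of $\mathcal S_n$, and represent a real linear functional $f$ on $\mathcal S_n$ by the vector $[f(\mathbf X_i)]_i$. Let the columns of $\mathbf F$ be a basis of the functionals that vanish on $p\mathbf X$ for all $p\in\mathcal P_1$ and $\mathbf X\in\mathcal S_{n-1}$. If this basis is empty, go to the next $n$.
3. Compute the space $\mathcal K$ of real symmetric matrices $\mathbf W$ with $\sum_{i,i'}W_{ii'}\Phi(\mathbf X_i,\mathbf X_{i'})=0$.
4. Draw independent standard Gaussian elements $\mathbf W,\mathbf W'$ of $\mathcal K$, and solve $\mathbf F^T\mathbf W\mathbf F\mathbf y=\lambda\,\mathbf F^T\mathbf W'\mathbf F\mathbf y$.
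5. For each eigenvector $\mathbf y$, form $\mathbf X=\sum_i(\mathbf W\mathbf F\mathbf y)_i\mathbf X_i$. Find a nonzero $\mathbf a\in\mathbb F[z]^N$ of order at most $n$ with $\mathbf a\wedge\mathbf X\mathbf e_\beta=0$ for all $\beta$.

*Output:* all the vectors $\mathbf a$ found in step 5.

**Theorem 3.** *Assume (A1)–(A3) and $K\le N^2-1$.*

*(a) Under (C1) and (C2), with probability one, Algorithm 1 outputs exactly $\mathbf a_1,\dots,\mathbf a_K$, up to permutation and constant scaling. It solves at most $\ell$ generalized eigenproblems of size at most $K$. The number of its other arithmetic operations is polynomial in $N$, $\ell$, $M$ and the number of tests.*

*(b) Generic channels satisfy (C1) and (C2) if $L\ge16\Delta+7$. For $\mathbb F=\mathbb C$, they also do so if $\Delta=0$ and $L\ge1$.*

*Proof.* Part (b) follows from Lemma 2 and Appendix C. For (a), fix $n$ and call source $k$ *new* if $L_k=n$.

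By (4), the products in step 2 span $\bigoplus_{L_k<n}\mathcal P_{n-L_k}\mathbf G_k$. The functionals in that step therefore have the basis $\{f_k:k\text{ new}\}$, where $f_k$ reads off the constant coefficient of $\mathbf G_k$.

Regard $\mathbf W$ as the tensor $\sum W_{ii'}\mathbf X_i\otimes\mathbf X_{i'}$. By (4), it has blocks

$$W^{kl}\in\mathcal P_{n-L_k}\otimes\mathcal P_{n-L_l}.$$

Let $\mu$ be the linear map with $\mu(p\otimes q)=pq$. Since $\Phi(\mathbf G_k,\mathbf G_k)=0$, the equation in step 3 becomes

$$\sum_{k<l}\mu(W^{kl})\,\Phi(\mathbf G_k,\mathbf G_l)=0.$$

Step 3 is reached only if some source is new, so $\mu(W^{kl})\in\mathcal P_{2\Delta}$. Condition (C2) gives $\mu(W^{kl})=0$ for $k\ne l$.

If $k$ is new, then $\mathcal P_{n-L_k}=\mathbb R$, and $\mu$ is injective on the $(k,l)$ block. Hence $W^{kl}=0$ for every $l\ne k$. Contracting $\mathbf W$ with $f_k$ thus yields $w_k\mathbf G_k$, where $w_k=W^{kk}\in\mathbb R$.

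In the basis $\{f_k\}$, the two matrices in step 4 are consequently $\operatorname{Diag}(w_k)$ and $\operatorname{Diag}(w'_k)$. The map $\mathbf W\mapsto(w_k)_{k\text{ new}}$ is onto, because $\mathbf G_k\otimes\mathbf G_k\in\mathcal K$. With probability one, all $w_k,w'_k$ are nonzero and the ratios $w_k/w'_k$ are distinct.

The eigenvectors then represent the $f_k$, and step 5 forms a nonzero multiple of each new $\mathbf G_k$. Its linear equations say that $\mathbf a=s\mathbf a_k$ for a rational function $s$. A finite pole of $s$ would be a common zero of $\mathbf a_k$, so $s$ is a polynomial. The order bound makes it constant.

Finally, $\dim\mathcal T_D=O(N^4\ell)$ and $r\le N^2(2\ell+1)$. All the linear systems therefore have polynomial size. □

Once the channels are known, the source spectra follow from the linear equations (3).

## 5. An example with two sensors and three sources

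Take $\mathbb F=\mathbb R$, $\ell=1$ and

$$\mathbf A(z)=\begin{bmatrix}1&z&1+z\\ z&2&1\end{bmatrix}.$$

With $c=\cos\omega$, the coordinate matrix in the proof of Theorem 2 is

$$\boldsymbol\Gamma=\begin{bmatrix}1&1&2+2c\\1&4&1\\c&2c&1+c\\1&-2&-1\end{bmatrix}.$$

Whatever the source spectra, the output spectrum satisfies

$$(6+4c)R_{11}+(8c^2+6c-3)R_{22}-12(1+c)\operatorname{Re}R_{12}+(4c^2+2c-3)\frac{\operatorname{Im}R_{12}}{\sin\omega}=0.$$

Step 1 of the algorithm learns this relation, up to a scalar factor.

Two of the maximal minors of $\boldsymbol\Gamma$ are $6+4c$ and $-12(1+c)$, and they have no common zero. The coefficients of $z$ in the $\mathbf G_k$ are $\mathbf E_{21}$, $2\mathbf E_{12}$ and $\mathbf E_{11}+\mathbf E_{12}$, which are independent. So (C1) holds, by the proof of Lemma 2.

The three functions $\Phi(\mathbf G_k,\mathbf G_l)=|\det[\mathbf a_k,\mathbf a_l]|^2$ are

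$$5-4\cos2\omega,\qquad 3-2\cos2\omega,\qquad 5+4\cos\omega.$$

They are independent, so (C2) holds too. Algorithm 1 therefore recovers all three channels from one $2\times2$ spectral matrix, for any spectra satisfying (A3).

## 6. Conclusion

For generic FIR channels of equal or comparable positive orders, and diverse unknown spectra, the limit of second-order blind identification is $N^2-1$ sources. One frame can be enough. Under the order conditions of Theorem 3, linear algebra attains the limit.

The algorithmic guarantee covers a narrower range of orders than Theorem 1. All results concern exact statistics, and we have not bounded the conditioning of the linear systems or the amount of data needed in practice.

## Appendix A. Proof of Lemma 2

Write $\mathbf G_k(z)=\mathbf a_k(z)\mathbf b_k(1/z)^T$, where $\mathbf b_k$ has the conjugate coefficients of $\mathbf a_k$.

In all genericity arguments we complexify the parameters. For $\mathbb F=\mathbb R$, we keep $\mathbf b_k=\mathbf a_k$ and allow complex coefficients. For $\mathbb F=\mathbb C$, we let $\mathbf a_k$ and $\mathbf b_k$ vary independently. Leading coefficients may vanish. A nonzero polynomial in these parameters remains nonzero on the physical channels, so it suffices to prove genericity in this complex space.

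We use polynomial interpolation in the following form.

**Fact 2.** *Let $z_1,\dots,z_r$ be distinct and nonzero. The values $\mathbf a_k(z_i)$ and $\mathbf b_k(1/z_i)$ can be prescribed arbitrarily if $\mathbb F=\mathbb C$ and $L\ge r-1$. The same holds if $\mathbb F=\mathbb R$, $L\ge2r-1$, and the $2r$ numbers $z_i^{\pm1}$ are distinct.*

For $\mathbb F=\mathbb R$, the points $z=\pm1$ need separate treatment. Define

$$\mathbf X^\natural=\frac{\mathbf X+\mathbf X^T}{2}+\frac{\mathbf X-\mathbf X^T}{2(z-1/z)}.$$

This operation is linear over the rational functions. If $\mathbf X$ is a Laurent polynomial with $\mathbf X(1/z)=\mathbf X(z)^T$, then $\mathbf X^\natural$ is a Laurent polynomial. On the unit circle, the family $\{\mathbf G_k^\natural\}$ has the same rank as $\boldsymbol\Gamma$.

**Lemma 3.** *Let $K\ne N^2$ and all $L_k\ge1$. For generic channels, each of the following families of $K$ matrices spans a space of dimension $\min\{K,N^2\}$:*

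*(i) the $\mathbf G_k(z)$, for every $z\in\mathbb C\setminus\{0\}$, except $z=\pm1$ when $\mathbb F=\mathbb R$;*

*(ii) the coefficients of $z^{L_k}$ in $\mathbf G_k$, and likewise those of $z^{-L_k}$;*

*(iii) when $\mathbb F=\mathbb R$, the $\mathbf G_k^\natural(1)$, and likewise the $\mathbf G_k^\natural(-1)$.*

*Proof.* Let $Z$ be the set of tuples $(\mathbf u_k,\mathbf v_k)_{k\le K}$ for which the matrix with columns $\operatorname{vec}(\mathbf u_k\mathbf v_k^T)$ does not have full rank. It is a proper algebraic set, since rank-one matrices span $\mathbb C^{N\times N}$. We claim that its codimension is at least two. Otherwise it contains a hypersurface $\{f=0\}$ with $f$ irreducible.

If $K>N^2$, then $f$ divides every maximal minor. Each column is absent from one of these nonzero minors. Thus $f$ involves no column, which is impossible.

If $K<N^2$, append variable columns of the same form to obtain a square matrix, with determinant $\delta\ne0$. Then $f$ divides $\delta$ and does not involve the last column. Since $\delta$ is homogeneous of degree one in each of its $2N^2$ vector arguments, each vector occurs in exactly one irreducible factor.

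Suppose that $f$ involved two columns. Exchanging one of them with the last column would give a different irreducible factor of $\delta$ that shares a vector with $f$. Hence $f$ is a linear or bilinear form in a single pair $(\mathbf u_k,\mathbf v_k)$. As $N\ge2$, it has a zero with $\mathbf u_k\mathbf v_k^T\ne0$. This matrix can be completed to a basis of rank-one matrices, which contradicts $f\mid\delta$. The claim follows.

By Fact 2, for each fixed $z$ in (i), the failing parameters have codimension at least two. As $z$ varies, they sweep out a set of codimension at least one. This proves (i).

The coefficients in (ii) are $\mathbf a_{k,L_k}\mathbf b_{k,0}^T$ and $\mathbf a_{k,0}\mathbf b_{k,L_k}^T$. Each family consists of arbitrary rank-one matrices, because $L_k\ge1$.

For (iii), let $\mathbf u$ and $\mathbf v$ be the value and the derivative of $\mathbf a_k$ at the point considered. They can be prescribed arbitrarily, and there

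$$\mathbf G_k^\natural=\mathbf u\mathbf u^T+\tfrac12(\mathbf v\mathbf u^T-\mathbf u\mathbf v^T).$$

Matrices of this form span $\mathbb C^{N\times N}$, which proves (iii). □

To prove Lemma 2, take physical channels that satisfy Lemma 3. Independence follows from (i). Let $\mathbf X=\sum_kr_k\mathbf G_k\in\mathcal S_n$.

If some $r_k$ had a pole at a point $z_0$ covered by (i), the polar coefficients of highest order would give a linear relation among the $\mathbf G_k(z_0)$. For $\mathbb F=\mathbb R$, the same argument applied to $\mathbf X^\natural=\sum_kr_k\mathbf G_k^\natural$ excludes poles at $\pm1$. So the $r_k$ are Laurent polynomials.

By (ii), neither the highest nor the lowest terms of $\sum_kr_k\mathbf G_k$ can cancel. Every exponent in $r_k$ therefore has modulus at most $n-L_k$. Finally, the $r_k$ are unique, so they are real on the unit circle and have coefficients in $\mathbb F$. This gives (4). □

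## Appendix B. Proof of Theorem 1(a)

Every product in the statement solves Criterion 1. Conversely, by Lemma 2, a solution satisfies

$$\mathbf a\mathbf a^H=\sum_kp_k\mathbf G_k,\qquad p_k\in\mathcal P_{\ell-L_k}. \tag{7}$$

It suffices to show that only one $p_k$ is nonzero. Then $\mathbf a=s\mathbf a_k$ with $s$ rational, and (A2) makes $s$ a polynomial of degree at most $\ell-L_k$.

In the rest of the appendices, $\mathcal P_n$ and $\mathcal T_n$ denote their complex spans.

### B.1. All orders equal to $\ell$

We use the generalized trisecant lemma [17, Proposition 2.6], which is applied to instantaneous mixtures in [18]. It states that if an irreducible complex projective variety spans its ambient space and has codimension at least $K$, then the span of $K$ general points of the variety meets it only in those points.

Apply this to the closure of the cone $\{\mathbf a(z)\mathbf b(1/z)^T\}$ in $\mathcal T_\ell$. The cone is irreducible, and it spans $\mathcal T_\ell$ by polarization. Its codimension is at least

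$$\begin{aligned}\ell N^2+\tfrac12N(N+1)-N(\ell+1)&=(\ell+\tfrac12)N(N-1)&&(\mathbb F=\mathbb R),\\(2\ell+1)N^2-2N(\ell+1)+1&=2\ell N(N-1)+(N-1)^2&&(\mathbb F=\mathbb C).\end{aligned}$$

Both numbers are at least $N^2-1$. The $p_k$ in (7) are constants, so the lemma gives the claim.

### B.2. Orders satisfying (5)

We degenerate the channels so that they acquire generic scalar factors. A spurious solution would have to be divisible by all the factors that it involves, and it has too few parameters for this. Put $e=(N-1)^2$.

*Step 1: one frequency.* Let $\mathbf H_k=\mathbf u_k\mathbf v_k^T$ be generic, and let $\mathcal I$ be a set of $\sigma\ge1$ indices. For $\mathbf q\in(\mathbb C\setminus\{0\})^{\mathcal I}$, put $\mathbf X=\sum_{k\in\mathcal I}q_k\mathbf H_k$. Consider either of the equations

$$\Phi(\mathbf X,\mathbf X)=0\quad(\sigma\ge2),\qquad\qquad \Phi(\mathbf H_l,\mathbf X)=0\quad(l\notin\mathcal I\text{ fixed}). \tag{8}$$

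We claim that its solution set has dimension at most $\sigma-e$. Being invariant under scaling, the set is then empty if $\sigma\le e$.

For the first equation, write $\mathbf X=\mathbf U\operatorname{Diag}(\mathbf q)\mathbf V^T$. If $\sigma<N$, this matrix has rank $\sigma$, and there is no solution. If $\sigma\ge N$, restrict to matrices $\mathbf U$ of rank $N$. For fixed $\mathbf U$ and $\mathbf q$, the linear map $\mathbf V\mapsto\mathbf X$ is onto. Matrices of rank at most one have codimension $e$, so the solutions $(\mathbf U,\mathbf V,\mathbf q)$ also have codimension $e$. The fiber over generic $(\mathbf U,\mathbf V)$ thus has dimension at most $\sigma-e$.

For the second equation, (6) shows that the $\Phi(\mathbf H_l,\mathbf H_k)$ are generic rank-one elements of a tensor product of two $(N-1)$-dimensional spaces. They span a space of dimension $\min\{\sigma,e\}$, which proves the claim.

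*Step 2: all frequencies.* By Fact 2, choose channels $\mathbf a_k^0,\mathbf b_k^0$ of order at most one whose values at $z=2$ lie in a Zariski-open set on which Step 1 holds for all $\mathcal I$ and $l$. Step 1 then applies to $\mathbf H_k=\mathbf G_k^0(z)$ for all but finitely many $z$.

Fix $\mathcal I$ and one of the equations (8). Let $\mathcal Y$ be the set of $\mathbf q\in(\mathcal P_{\ell-1}\setminus\{0\})^{\mathcal I}$ that solve it identically in $z$. Put $h=\dim\mathcal P_{\ell-1}\le\kappa\ell$.

Given $\mathbf q\in\mathcal Y$, choose $h$ distinct real points greater than 1 at which Step 1 applies and no $q_k$ vanishes. Evaluation at these points is injective on $\mathcal P_{\ell-1}$. It embeds a Zariski neighborhood of $\mathbf q$ in $\mathcal Y$ into a product of $h$ solution sets from Step 1. Hence $\mathcal Y$ is empty if $\sigma\le e$. Otherwise, (5) gives

$$\dim\mathcal Y\le(\sigma-e)h\le\sigma\kappa\,\frac{K-e}{K}\,\ell\le\sigma\kappa(L-1). \tag{9}$$

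*Step 3: scalar factors.* Consider nonzero $\pi_k\in\mathcal P_{L_k-1}$ for $k\in\mathcal I$, each taken up to scale. These tuples form a variety of dimension at least $\sigma\kappa(L-1)$.

For a given $\mathbf q\in\mathcal Y$, only finitely many tuples satisfy $q_k\in\pi_k\mathcal P_{\ell-L_k}$ for all $k\in\mathcal I$. They do not change when $\mathbf q$ is scaled. By (9), the tuples that arise from some $\mathbf q\in\mathcal Y$ form a set of dimension at most $\sigma\kappa(L-1)-1$.

There are finitely many choices of $\mathcal I$ and of the equation. We can therefore fix nonzero $\pi_1,\dots,\pi_K$ that avoid all these sets.

Factor $\pi_k(z)=s_k(z)t_k(1/z)$ with polynomials of degree at most $L_k-1$. For $\mathbb F=\mathbb R$ we can take $t_k=s_k$, because $\pi_k$ is a polynomial in $z+1/z$. The channels $s_k\mathbf a_k^0$ and $t_k\mathbf b_k^0$ define a parameter point $A_*$ at which $\mathbf G_k=\pi_k\mathbf G_k^0$. By construction, the following hold at $A_*$ for all $p_k\in\mathcal P_{\ell-L_k}$.

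- **(P1)** If $\sum_kp_k\mathbf G_k$ has rank at most one for all $z$, then at most one $p_k$ is nonzero.
- **(P2)** If $\Phi(\mathbf G_l,\sum_{k\ne l}p_k\mathbf G_k)=0$, then $p_k=0$ for all $k\ne l$.

*Step 4: perturbation.* We show that (P1) holds in a neighborhood of $A_*$. Otherwise, there are parameter points tending to $A_*$, together with unit vectors $\mathbf p=(p_k)$ that violate (P1).

Pass to a subsequence on which $\mathbf p$ converges. By (P1) at $A_*$, its limit has exactly one nonzero component, say the $l$th. Thus $\mathbf w=(p_k)_{k\ne l}$ is nonzero along the sequence and tends to zero. Since $\Phi(\mathbf G_l,\mathbf G_l)=0$, the rank condition reads

$$2p_l\,\Phi\Big(\mathbf G_l,\sum_{k\ne l}p_k\mathbf G_k\Big)+O(\|\mathbf w\|^2)=0.$$

Divide by $\|\mathbf w\|$, and pass to a subsequence on which $\mathbf w/\|\mathbf w\|$ converges. The limit contradicts (P2).

The parameters that violate (P1) form a constructible set, by Chevalley's theorem. This set misses a Euclidean open set, so it lies in a proper algebraic subset. Hence (P1) holds generically. Applying it to (7) completes the proof. □

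## Appendix C. Genericity of (C2)

Condition (C2) asserts the injectivity of a linear map whose entries are polynomials in the parameters. One complexified example is therefore enough.

Label the sources by distinct pairs $(\alpha,\beta)\in\{1,\dots,N\}^2$. When $N=2$, leave out the label $(2,2)$. For a source $k$ with label $(\alpha,\beta)$, take

$$\mathbf a_k(z)=s_k\mathbf e_\alpha+\varepsilon u_k\mathbf e_{\alpha+1},\qquad \mathbf b_k(1/z)=t_k\mathbf e_\beta+\varepsilon v_k\mathbf e_{\beta+1}, \tag{10}$$

with indices modulo $N$. The scalars $s_k,t_k,u_k,v_k$ depend on $z$ and are specified below.

Divide $\Phi(\mathbf G_k,\mathbf G_l)$ by $\varepsilon$ if the two labels share a row or a column, and let $\varepsilon\to0$. By (6), every limit is a scalar multiple of one basis tensor

$$(\mathbf e_\alpha\wedge\mathbf e_{\alpha'})\otimes(\mathbf e_\beta\wedge\mathbf e_{\beta'}).$$

The limiting map therefore splits into blocks, one for each basis tensor.

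Fix a block. Order its rows so that $\alpha'=\alpha+1$ if they are cyclically adjacent, and do the same for its columns. Number the labels $(\alpha,\beta)$, $(\alpha,\beta')$, $(\alpha',\beta)$, $(\alpha',\beta')$ as $1,2,3,4$.

For $N\ge3$, only the pairs $\{1,4\}$, $\{2,3\}$, $\{1,2\}$ and $\{1,3\}$ can contribute to this block. Up to sign, their scalar factors are

$$\begin{aligned}g_1&=s_1t_1s_4t_4,&g_2&=s_2t_2s_3t_3,\\g_3&=(s_1u_2-s_2u_1)\,t_1t_2,\qquad&g_4&=s_1s_3\,(t_1v_3-t_3v_1).\end{aligned}$$

For $N=2$ there is one block, in which only $g_2,g_3,g_4$ can occur.

Injectivity of a block is a Zariski-open condition on the scalars. If each block is injective for some choice, then all blocks are injective for a common choice. The original map is then injective for small $\varepsilon\ne0$. It remains to treat one block.

*Case $\mathbb F=\mathbb C$, $\Delta=0$, $L\ge1$.* Let $s_k,u_k$ be affine functions of $z$, and let $t_k,v_k$ be affine functions of $1/z$. Choose

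$$u_1=v_1=0,\qquad s_1=u_2=z,\qquad t_3=t_4=1/z,$$

and set the other scalars to 1. Then $(g_1,g_2,g_3,g_4)=(1,z^{-1},z^2,z)$. These functions are independent over $\mathcal P_0=\mathbb C$.

*Case $L\ge16\Delta+7$.* Put $h=\dim\mathcal P_{2\Delta}=2\kappa\Delta+1$, and choose $4h$ distinct real points greater than 1. By Fact 2, for either field, we may impose (10) at these points with arbitrary values of the scalars. It suffices to prove injectivity after evaluation at these points.

At each point, $(g_1,g_2,g_3,g_4)$ can be made equal to any of the four unit vectors. To do so, set the corresponding one of the groups

$$\{s_1,t_1,s_4,t_4\},\quad\{s_2,t_2,s_3,t_3\},\quad\{s_1,u_2,t_1,t_2\},\quad\{s_1,s_3,t_1,v_3\}$$

equal to 1, and set all other scalars to 0. Use each unit vector at $h$ of the points. A relation $\sum_ic_ig_i=0$ with $c_i\in\mathcal P_{2\Delta}$ then forces each $c_i$ to vanish at $h$ distinct points greater than 1. Hence every $c_i$ is zero. □
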